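# De-anonymizing Time-Spent Histograms of Markov Users by Hellinger Matching

Claude

*Autonomous unpublished manuscript*

***Abstract*— Anonymized histograms of the time that users spend at different locations can be linked to independent auxiliary histograms by a minimum weight matching. Jensen–Shannon weights are optimal for this task, in a Neyman–Pearson sense, when successive locations are i.i.d. Real users, however, stay in one place for long periods. We ask which weights are right in that case. We model each user's location as a function of an unknown stationary continuous-time Markov chain with relaxation rate at least $\gamma$, and observe all $K$ users over two independent windows of length $T$. We show that the squared Hellinger distance replaces the Jensen–Shannon divergence in the optimal test with rejection. We then prove optimality without rejection. For fixed $K$ and a fixed finite set of locations, Hellinger matching errs with probability at most $e^{-\gamma\delta T+o(T)}$, where $\delta$ is the smallest squared Hellinger distance between two users' stationary laws. The algorithm uses neither $\gamma$ nor $\delta$. The exponent is minimax: for the slowest chains in the class, with full support, no rule based on the histograms does better, even if it knows the chains. With three or more locations, every smooth $f$-divergence that is not an affine function of the Hellinger weight, including the Jensen–Shannon divergence, misses this exponent on some population.**

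## I. Introduction

A data holder who wishes to hide the trajectories of its users may publish only the fraction of time that each of them spends at each location. Unnikrishnan and Naini [1] showed that such histograms remain identifying. Their adversary holds a second, labeled set of histograms and computes a minimum weight matching between the two sets, with Jensen–Shannon weights. For i.i.d. data they proved that a version of this rule that may refuse to answer is asymptotically optimal.

The data in their experiments are far from i.i.d., as they point out. A device is assigned to one access point until it connects to the next, and its position is read every second. The rule used in the experiments also never refuses to answer. This leaves a natural question. If users dwell at locations for random times and move in unknown ways, is there still a correct weight, and is the plain matching then optimal?

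The optimality theory of sequence matching originates in Gutman's work on classification [2]. It was extended to partially overlapping databases in [3] and evaluated on further datasets in [4]. Large and small deviations of the test with rejection are derived in [5], and sequential and low-complexity tests are studied in [6], [7]. The theory in [3]–[7] assumes i.i.d. strings. Markov sources appear in [2] and [8], but there the adversary sees the strings or their transition counts, which a histogram release withholds. For Gaussian features, rates and thresholds of least squares matching are known [9], [10], and we borrow the usual decomposition of errors into cycles. In i.i.d. outlier detection, a test can attain the known-distribution exponent without knowing the outlier's law [11]. Our Theorem 3.4 is similar in spirit. We are not aware of an earlier optimality result for matching histograms of dependent data.

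In this work we answer the question for stationary Markov and hidden Markov users with a lower bound on the relaxation rate. The correct weight is the squared Hellinger distance. We prove its optimality with rejection (Theorem 3.3), its minimax optimality without rejection for every number of users (Theorem 3.4), and its uniqueness among smooth $f$-divergences (Theorem 4.1).

The probabilistic tools are classical. The rate function that we use is the Donsker–Varadhan functional [12] of a particular chain. The extremal role of that chain is known from [13]–[15], and densities of occupation times are studied in general in [16]. The main new step is a sharp inequality for polygons on a sphere (Lemma 3.5). Section II gives the model, Section III the matching rule and its optimality, and Section IV a comparison with other weights and other observations. Section V concludes, and the appendix contains the proofs.

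*Notation:* The set of locations $\mathsf Z$ has $d\ge2$ elements, and $\mathcal P(\mathsf Z)$ is the set of distributions on it. For $\mu,\nu,p\in\mathcal P(\mathsf Z)$ we write

$$\rho(\mu,\nu)=\sum_z\sqrt{\mu(z)\nu(z)},\qquad w(\mu,\nu)=1-\rho(\mu,\nu),\qquad J_p(\nu)=1-\rho(\nu,p)^2 .$$

Thus $w$ is the squared Hellinger distance. The vector $\sqrt\mu$ is a nonnegative unit vector of $\mathbb R^d$, and $\rho(\mu,\nu)=\langle\sqrt\mu,\sqrt\nu\rangle$. Volumes and densities on $\mathcal P(\mathsf Z)$ refer to Lebesgue measure on the first $d-1$ coordinates. Logarithms are natural.

## II. Problem Statement

A *source* is a stationary continuous-time Markov chain $(\xi_t)$ on a finite state space, together with a map that assigns a location in $\mathsf Z$ to each state. It belongs to the class $\mathcal M_\gamma$ if

$$\operatorname{Var}\big(\mathsf E[g(\xi_t)\mid\xi_0]\big)\le e^{-2\gamma t}\operatorname{Var}g(\xi_0)\qquad\text{for all }g\text{ and all }t\ge0. \tag{1}$$

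For an irreducible reversible chain, (1) says that the spectral gap is at least $\gamma$. We do not require reversibility. The state space may be arbitrarily large, so the state can record, for example, earlier locations or the phase of a non-exponential stay. The *profile* of a source is the stationary law of its location.

The *refresh source* with profile $p$ redraws its location from $p$ at the times of a Poisson process of rate $\gamma$. It satisfies (1) with equality, so it is a slowest member of $\mathcal M_\gamma$.

A *population* consists of $K\ge2$ sources in $\mathcal M_\gamma$ with distinct profiles $p_1,\dots,p_K$. Its *separation* is

$$\delta=\min_{i\ne j}w(p_i,p_j)\in(0,1].$$

Each source is run twice for time $T$, and all $2K$ runs are independent. The histogram of a run gives the fraction of time spent at each location. The anonymized histogram $\Gamma_{x_i}$ comes from source $i$. Under hypothesis $H_\pi$, the labeled histogram $\Gamma_{y_k}$ comes from source $\pi(k)$. The adversary sees the $2K$ histograms and seeks the permutation $\pi$.

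We consider two criteria. Under the first, taken from [1], [2], the adversary may reject all hypotheses. Wrong answers must have a prescribed exponent for every population, and the rejection region should be as small as possible. Under the second, an answer is required. We then write $P_e$ for the probability of a wrong answer, maximized over $\pi$.

We measure time in relaxation times and set

$$n=\gamma T,\qquad C_n=(e\lceil n\rceil)^{d}.$$

All limits are taken as $n\to\infty$ with $K$ and $d$ fixed.

## III. Proposed Solution

For i.i.d. data, the method of types bounds the probability of a histogram in terms of relative entropy. In our setting $J_p$ plays this role.

*Lemma 3.1:* (i) Let $\Gamma_1,\dots,\Gamma_M$ be histograms of independent runs of sources in $\mathcal M_\gamma$ with profiles $q_1,\dots,q_M$. Then, for all $t\ge0$,

$$\mathsf P\Big\{\sum_{i=1}^MJ_{q_i}(\Gamma_i)\ge t\Big\}\le C_n^M e^{-nt}.$$

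(ii) Let $p$ have full support and let $n\ge1$. On the interior of $\mathcal P(\mathsf Z)$, the histogram of the refresh source with profile $p$ has a density at $\nu$ of at least

$$2^{1-d}\Big(\prod_zp(z)\Big)e^{-nJ_p(\nu)} .\qquad\square$$

On the exponential scale, therefore, the best explanation of two histograms by one source is found by minimizing the sum of their $J_p$ values. This minimum has a closed form.

*Proposition 3.2:* For all $\mu,\nu\in\mathcal P(\mathsf Z)$,

$$\min_p\,[J_p(\mu)+J_p(\nu)]=w(\mu,\nu).$$

The minimum is attained when $\sqrt p$ is proportional to $\sqrt\mu+\sqrt\nu$. $\square$

This leads to the rule

$$\widehat\pi=\arg\min_\pi D(\pi),\qquad D(\pi)=\sum_{k=1}^Kw(\Gamma_{x_{\pi(k)}},\Gamma_{y_k}), \tag{2}$$

which we call *Hellinger matching*. It is a minimum weight perfect matching, so it can be computed from the weights in $O(K^3)$ operations. It involves no parameter of the model.

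Let $\widetilde D$ be the second smallest of the $K!$ values $D(\pi)$. The next theorem is the counterpart of [1, Theorem 3.3]. Since our histograms are continuous, inclusion of rejection regions holds up to a set of vanishing volume.

*Theorem 3.3:* Fix $\lambda>0$. Let $\Lambda$ be the test that outputs $\widehat\pi$ if $\widetilde D\ge\lambda$ and rejects otherwise.

(i) For every population and every hypothesis, $\Lambda$ gives a wrong answer with probability at most $C_n^{2K}e^{-\lambda n}$.

(ii) Let $\Omega$ be any sequence of tests that gives a wrong answer with probability at most $e^{-\lambda n+o(n)}$ for every population and every hypothesis. Let $\mathcal K$ be a compact set of $2K$-tuples of strictly positive histograms, all rejected by $\Lambda$. Then the part of $\mathcal K$ that $\Omega$ does not reject has volume exponentially small in $n$. $\square$

Our main result shows that rejection is not needed to justify (2).

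*Theorem 3.4:* (i) For every population and every $T>0$, Hellinger matching satisfies

$$P_e\le16\,K^4C_n^8\,e^{-n\delta}, \tag{3}$$

even if ties are counted as errors.

(ii) Fix a population of refresh sources whose profiles have full support. There is a constant $c>0$ such that, for all large $n$, every rule based on the histograms satisfies

$$P_e\ge c\,n^{-2(d-1)}e^{-n\delta}.$$

This includes rules that are told which source produced each anonymized histogram, and the law of that source. $\square$

Hence $\gamma\delta$ is the minimax exponent per unit time at every separation $\delta$ that $K$ full-support profiles can realize. One rule attains it for all $\gamma$ and $\delta$ simultaneously. For refresh users with full support, the conclusion holds population by population: one noisy histogram per user gives the same exponent as exact knowledge of the sources.

Part (i) rests on a deterministic inequality. For unit vectors, put $\sigma(u,a)=1-\langle u,a\rangle^2$, the squared sine of the angle between them.

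*Lemma 3.5:* Let $\ell\ge2$ and $0<\delta\le1$. Let $a_j,u_j,v_j$, indexed by $j\in\mathbb Z/\ell\mathbb Z$, be nonnegative unit vectors with $\langle a_j,a_{j+1}\rangle\le1-\delta$. Define

$$R=\sum_j\big[\sigma(u_j,a_j)+\sigma(v_j,a_j)\big],\qquad \Delta(u,v)=\sum_j\langle u_j,v_j-v_{j+1}\rangle .$$

If $\Delta(u,v)\le0$, then $R\ge\delta\max(1,\ell/4)$. $\square$

In the application, $a_j$ is the square root of a profile, and $u_j,v_j$ are the square roots of that user's two histograms. The condition $\Delta\le0$ says that a cyclic mismatch looks at least as good as the truth. The quantity $R$ is the exponent of the fluctuation that causes this. Cycles of length three are the delicate case, because they can be exactly as likely as transpositions on the exponential scale.

## IV. Comparison with Other Weights and Observations

### A. Other Divergences

Many divergences agree to second order near the diagonal, so one might expect the choice among them not to affect the exponent. It does. For strictly positive histograms, let

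$$w_f(\mu,\nu)=\sum_z\mu(z)f\big(\nu(z)/\mu(z)\big).$$

The definition of $w_f$ on other histograms, and the treatment of ties, can be arbitrary.

*Theorem 4.1:* Let $d\ge3$, and let $f$ be three times continuously differentiable on $(0,\infty)$. Suppose that $f$ is not of the form $A+B\sqrt x+Cx$. Then there are two refresh sources with full support and separation $\delta$, and an $\varepsilon>0$, such that minimum weight matching with weights $w_f$ has $P_e\ge e^{-n(\delta-\varepsilon)}$ for all large $n$. $\square$

The excluded functions are those for which $w_f=A+C+B\rho$, an affine function of $w$. The weight of [1] corresponds to

$$f(x)=\log\frac2{1+x}+x\log\frac{2x}{1+x},$$

so it is strictly suboptimal in this model. The theorem does not say how large the loss is.

### B. Periodically Sampled Locations

Suppose that each histogram is formed from $N$ readings taken $h$ time units apart, as in the experiments of [1]. We prove Lemma 3.1(i) for such histograms as well, with

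$$n=N(1-e^{-\gamma h}). \tag{4}$$

The upper bounds in Theorems 3.3 and 3.4 therefore remain valid with this $n$. When readings are frequent, (4) is close to $\gamma Nh$, the number of relaxation times observed, and is much smaller than $N$. Our converse results concern exact occupation times only.

### C. Full Trajectories

Theorem 3.4 also limits the worst-case protection gained by withholding trajectories. The trajectory of a refresh source is a function of its initial location and of a marked Poisson process with intensity $\gamma p$. Take a closest pair $p_1,p_2$ of full-support profiles. By Chernoff's theorem [17], the optimal exponent per unit time for deciding whether their two marked processes have been interchanged is

$$\max_{0\le s\le1}\gamma\sum_z\big[p_1+p_2-p_1^sp_2^{1-s}-p_2^sp_1^{1-s}\big](z)=2\gamma\delta .$$

So complete trajectories, together with knowledge of the sources, can at most double the minimax exponent that (2) obtains from histograms alone.

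## V. Conclusion

For stationary Markov users with a lower bound on the relaxation rate, the natural weight between time-spent histograms is the squared Hellinger distance. It gives an optimal test with rejection. Without rejection, the plain minimum weight matching attains the minimax exponent $\gamma\delta$ for every number of users, and on three or more locations no essentially different smooth $f$-divergence does so.

The optimality is asymptotic in the observation time. The prefactor in (3) is large when there are many locations, and we have not tested the rule on real traces. For a particular population of sources other than refresh sources, a rule tailored to their dynamics may do better. It would be useful to treat heavy-tailed stays, auxiliary data on only some of the users, and alphabets that grow with $T$.

## Appendix

The following elementary inequality is used throughout.

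*Lemma A.1:* Let $u,a,b$ be unit vectors with $\langle u,a\rangle\ge0$ and $\langle u,b\rangle\ge0$. Then

$$\sigma(u,a)+\sigma(u,b)\ge1-\max(\langle a,b\rangle,0).$$

If $a$ and $b$ are nonnegative, equality holds at $u=(a+b)/|a+b|$. $\square$

*Proof:* Put $s=\langle u,a\rangle$ and $t=\langle u,b\rangle$. Then

$$(s^2+t^2)^2=\langle u,sa+tb\rangle^2\le s^2+t^2+2st\langle a,b\rangle\le(s^2+t^2)\big(1+\max(\langle a,b\rangle,0)\big),$$

which gives the inequality. At the stated $u$ we have $s^2=t^2=(1+\langle a,b\rangle)/2$. ∎

Proposition 3.2 is the case $u=\sqrt p$, $a=\sqrt\mu$, $b=\sqrt\nu$.

### A. Proof of Lemma 3.1

*Part (i).* Consider one source with profile $p$. For $\theta\in\mathbb R^d$, let $J_p^*(\theta)=\max_\nu[\langle\theta,\nu\rangle-J_p(\nu)]$. We first show that

$$\mathsf E\,e^{n\langle\theta,\Gamma\rangle}\le e^{nJ_p^*(\theta)}. \tag{5}$$

We begin with sampled histograms and use the operator comparison of [14], [15]. Let $\beta=e^{-\gamma h}$, and let $P$ be the $h$-step transition operator on $L^2$ of the stationary law. Put $Q(g)=(\mathsf Eg)^2+\beta\operatorname{Var}g$. By (1) and Cauchy–Schwarz,

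$$|\mathsf E[g\,Pg']|\le\sqrt{Q(g)Q(g')}.$$

Let $F=(1-\beta)\theta$, viewed as a function of the state through its location. The operator $G=e^{F/2}Pe^{F/2}$ then has norm at most

$$\kappa=\sup_{g\ne0}\frac{Q(g)}{\mathsf E[e^{-F}g^2]}.$$

Normalize $\mathsf Eg^2=1$, and let $\nu$ be the law of the location under the stationary law reweighted by $g^2$. Cauchy–Schwarz within each location gives $(\mathsf Eg)^2\le\rho(\nu,p)^2$. Therefore

$$Q(g)\le1-(1-\beta)J_p(\nu)\le e^{-(1-\beta)J_p(\nu)}.$$

Jensen's inequality gives $\mathsf E[e^{-F}g^2]\ge e^{-\langle F,\nu\rangle}$. Hence $\kappa\le e^{(1-\beta)J_p^*(\theta)}$. The choice $g=e^F$ shows that $\mathsf Ee^F\le\kappa$. It follows that

$$\mathsf E\,e^{N\langle F,\Gamma\rangle}=\mathsf E\big[e^{F/2}G^{N-1}e^{F/2}\big]\le\kappa^N .$$

This is (5) with $n$ given by (4). Letting $h\to0$ with $Nh=T$ gives (5) for exact occupation times, by bounded convergence.

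The function $J_p$ is continuous. It is also convex, because $\rho(\nu,p)^2$ is a nonnegative combination of the concave functions $\sqrt{\nu(z)\nu(z')}$. By Markov's inequality, (5) and the minimax theorem, every nonempty compact convex $B\subset\mathcal P(\mathsf Z)$ satisfies

$$\mathsf P\{\Gamma\in B\}\le\exp\big(-n\min_BJ_p\big). \tag{6}$$

Divide the range $[0,1]$ of each $\sqrt{\nu(z)}$ into $\lceil n\rceil$ equal closed intervals. This covers $\mathcal P(\mathsf Z)$ by at most $\lceil n\rceil^d$ compact convex cells. Since $|\sin^2\alpha-\sin^2\alpha'|\le|\sin(\alpha-\alpha')|$, we have

$$|J_p(\nu)-J_p(\nu')|\le|\sqrt\nu-\sqrt{\nu'}|.$$

Thus $J_p$ varies by at most $d/n$ on a cell. By (6) and independence, each product of $M$ cells that meets the event in (i) has probability at most $e^{-nt+Md}$. A union bound completes the proof.

*Part (ii).* The number $m$ of refreshes is Poisson with mean $n$. They cut the window into $m+1$ segments. The locations of the segments are i.i.d. with law $p$, and their relative lengths are uniform on a simplex. If location $z$ receives $j_z+1\ge1$ segments, the histogram has the Dirichlet law with parameters $j_z+1$.

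Put $s=\sum_zj_z=m+1-d$ and $b_z=\sqrt{p(z)\nu(z)}$. Summing over the counts, the density at $\nu$ equals

$$e^{-n}n^{d-1}\Big(\prod_zp(z)\Big)\sum_{s\ge0}n^s(s+d)!\sum_{|j|=s}\ \prod_z\frac{b_z^{2j_z}}{(j_z+1)\,(j_z!)^2}.$$

We have $(s+d)!\ge s!\prod_z(j_z+1)$. There are at most $(s+1)^{d-1}$ vectors $j$ with $|j|=s$. Writing $\rho=\rho(\nu,p)=\sum_zb_z$, Cauchy–Schwarz and the multinomial theorem give

$$\sum_{|j|=s}\Big(s!\prod_z\frac{b_z^{j_z}}{j_z!}\Big)^2\ge\frac{\rho^{2s}}{(s+1)^{d-1}}.$$

The density is therefore at least

$$n^{d-1}\Big(\prod_zp(z)\Big)e^{-n(1-\rho^2)}\,\mathsf E(S+1)^{1-d},$$

where $S$ is Poisson with mean $n\rho^2\le n$. By Jensen's inequality, the expectation is at least $(n+1)^{1-d}\ge(2n)^{1-d}$. ∎

### B. Proof of Theorem 3.3

If $\Lambda$ gives a wrong answer under $H_\pi$, then $D(\pi)\ge\widetilde D\ge\lambda$. By Proposition 3.2, $D(\pi)$ is at most the sum of the $2K$ values $J_p(\Gamma)$, each evaluated at the true profile. Part (i) now follows from Lemma 3.1(i).

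For (ii), fix a tuple in $\mathcal K$. It admits two distinct permutations $\pi,\pi'$ with $D(\pi),D(\pi')<\lambda$. For each pair of histograms matched by $\pi$, take the refresh source with the minimizing profile of Proposition 3.2. These profiles have full support, and a small perturbation makes them distinct if necessary.

By Lemma 3.1(ii), there are $c,\varepsilon>0$ and a neighborhood of the tuple on which the joint density under $H_\pi$ is at least $ce^{-n(\lambda-\varepsilon)}$. The part of this neighborhood on which $\Omega$ outputs a permutation other than $\pi$ therefore has volume at most $e^{-\varepsilon n+o(n)}$. The same argument applies to $\pi'$.

Every output differs from $\pi$ or from $\pi'$. So $\Omega$ rejects all but an exponentially small volume of some neighborhood of the tuple. Finitely many such neighborhoods cover $\mathcal K$. ∎

### C. Proof of Lemma 3.5

*A bound for every $\ell$.* Define

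$$B_j=\sigma(u_j,a_j)+\sigma(v_{j+1},a_{j+1})+1-\langle u_j,v_{j+1}\rangle .$$

Let $b=(u_j+v_{j+1})/|u_j+v_{j+1}|$, so that $1-\langle u_j,v_{j+1}\rangle=\sigma(u_j,b)+\sigma(v_{j+1},b)$. Two applications of Lemma A.1 give

$$B_j\ge2-\langle a_j+a_{j+1},b\rangle\ge2-\sqrt{4-2\delta}\ge\frac\delta2+\frac{\delta^2}{16}. \tag{7}$$

Since $\Delta\le0$, Lemma A.1 also gives

$$\sum_j(1-\langle u_j,v_{j+1}\rangle)\le\sum_j(1-\langle u_j,v_j\rangle)\le R.$$

Consequently

$$2R\ge\sum_jB_j. \tag{8}$$

Thus $R\ge\ell\delta/4$, which settles the case $\ell\ge4$.

*The case $\ell=2$.* Here $\Delta=\langle u_1-u_2,v_1-v_2\rangle$. Move all four vectors along great circles toward their respective $a_j$. This does not increase $R$, and $\Delta$ is positive at the end of the motion. We may therefore assume that $\Delta=0$.

Let $\delta'=1-\langle a_1,a_2\rangle\ge\delta$. If $u_1=u_2$ or $v_1=v_2$, then Lemma A.1 gives $R\ge\delta'$. Otherwise, the unit vectors $g$ and $g'$ in the directions $u_1-u_2$ and $v_1-v_2$ are orthogonal.

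The reflection $S$ in the hyperplane $g^\perp$ interchanges $u_1$ and $u_2$, so $\langle u_2,a_2\rangle=\langle u_1,Sa_2\rangle$. Moreover,

$$\langle a_1,Sa_2\rangle=1-\delta'-2\langle a_1,g\rangle\langle a_2,g\rangle\le1-\delta'+\tfrac12\langle a_1-a_2,g\rangle^2 ,$$

and the right side is nonnegative. Lemma A.1 yields

$$\sigma(u_1,a_1)+\sigma(u_2,a_2)\ge\delta'-\tfrac12\langle a_1-a_2,g\rangle^2 .$$

Add the corresponding inequality for $v_1,v_2$ and $g'$. Bessel's inequality gives $R\ge2\delta'-\frac12|a_1-a_2|^2=\delta'$.

*The case $\ell=3$.* Suppose that $R<\delta$. Set

$$s=\sqrt{1-\delta/6},\qquad \mathcal L=R+\tfrac23s^2\Delta(u,v).$$

Then $\mathcal L<\delta$. We derive a contradiction in three steps.

*Step 1: Removing large angles.* Each of the six terms of $R$ appears in one $B_j$. By (7) and (8), each is less than $\delta-\delta^2/8\le7/8$. The six corresponding angles are thus less than $70^\circ$.

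Let $\alpha_0\approx35.26^\circ$ satisfy $\sin^2\alpha_0=1/3$. Suppose that one of the angles, say $\alpha$, exceeds $\alpha_0$. Then $\delta>1/3$, so $s^2<17/18$. Rotate the vector concerned toward its $a_j$ until the angle equals $\alpha_0$. The vector remains nonnegative and moves a distance $2\sin\frac{\alpha-\alpha_0}2$. The value of $R$ falls by $\sin(\alpha+\alpha_0)\sin(\alpha-\alpha_0)$.

The gradient of $\Delta$ with respect to this vector is a difference of two nonnegative unit vectors, so its norm is at most $\sqrt2$. Hence $\mathcal L$ does not increase, provided that

$$\sin(\alpha+\alpha_0)\cos\frac{\alpha-\alpha_0}2\ge\frac{2\sqrt2}3\,s^2 .$$

This condition holds. Since $2\alpha_0\le\alpha+\alpha_0\le180^\circ-2\alpha_0$, the sine is at least $\sin2\alpha_0=2\sqrt2/3$. The cosine is at least $\cos18^\circ>17/18$.

After treating each vector in turn, we still have $\mathcal L<\delta$, and every term of $R$ is at most $\min(\delta,1/3)$. The sign of $\Delta$ is not used again.

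*Step 2: A Euclidean inequality.* Write the three numbers $1-\langle a_j,a_{j+1}\rangle$ as $\delta+\epsilon_j$, where $\epsilon_j\ge0$, and put $\epsilon=\sum_j\epsilon_j$. For arbitrary vectors $U_j,V_j$, consider

$$\mathcal Q(U,V)=\sum_j\big(|U_j-a_j|^2+|V_j-a_j|^2\big)+\tfrac23\Delta(U,V).$$

Direct substitution shows that the gradient of $\mathcal Q$ vanishes at

$$U_j^*=a_j+\frac{2a_{j+1}-a_j-a_{j-1}}6,\qquad V_j^*=a_j+\frac{2a_{j-1}-a_j-a_{j+1}}6,$$

and that $\Delta(U^*,V^*)=0$. Each of the six squared lengths $|U_j^*-a_j|^2$ and $|V_j^*-a_j|^2$ has the form

$$\frac\delta6+\eta,\qquad \eta=\frac{2\epsilon'+2\epsilon''-\epsilon'''}{18}. \tag{9}$$

Here $(\epsilon',\epsilon'',\epsilon''')$ is an ordering of the three $\epsilon_j$. Among the six expressions, each $\epsilon_j$ takes the role of $\epsilon'''$ exactly twice. In particular, $\mathcal Q(U^*,V^*)=\delta+\epsilon/3$.

The map $(V_j)\mapsto(V_j-V_{j+1})$ has norm $\sqrt3$. The quadratic part of $\mathcal Q$ is therefore at least $1-1/\sqrt3$ times the squared norm. Since $1-1/\sqrt3>1/3$,

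$$\mathcal Q(U,V)\ge\delta+\frac\epsilon3+\frac13\sum_j\big(|U_j-U_j^*|^2+|V_j-V_j^*|^2\big). \tag{10}$$

*Step 3: Returning to the sphere.* Let $u$ be any one of the six vectors. Let $a$ be its $a_j$, and let $U^*$ be the corresponding starred vector. Put

$$t=\langle u,a\rangle,\qquad r=|su-a|,\qquad r_0=\sqrt{\delta/6}.$$

Expanding $r^2$ gives

$$r^2=\sigma(u,a)+(t-s)^2,\qquad r^2-r_0^2=2s(s-t). \tag{11}$$

By the first identity,

$$\mathcal L=\mathcal Q(su,sv)-\sum(t-s)^2, \tag{12}$$

where the sum is over the six vectors.

Step 1 gives $t\ge\sqrt{2/3}$, and we have $\sqrt{5/6}\le s\le1$. Hence

$$r^2\le1+s^2-2s\sqrt{2/3}\le2-2\sqrt{2/3}.$$

It follows that $r+r_0<0.607+0.409<1.05<2s/\sqrt3$. The second identity in (11) now gives

$$(t-s)^2\le\tfrac13(r-r_0)^2. \tag{13}$$

Since $\sigma(u,a)\le\delta=6r_0^2$, equations (11) and (13) imply $r^2\le6r_0^2+\frac13(r-r_0)^2$. This forces $r\le3r_0$.

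Let $r_*=|U^*-a|$, so that $r_*^2=r_0^2+\eta$ by (9). We have $2r_*\le r_0+r_*^2/r_0$, and thus

$$|su-U^*|^2\ge(r-r_*)^2\ge(r-r_0)^2-(r/r_0-1)\,\eta .$$

Because $-1\le r/r_0-1\le2$, combining this with (13) gives

$$(t-s)^2\le\frac13|su-U^*|^2+\frac{4\epsilon'+4\epsilon''+\epsilon'''}{54}.$$

Summed over the six vectors, the last terms total $\epsilon/3$. Substitution in (10) and (12) gives $\mathcal L\ge\delta$, a contradiction. ∎

### D. Proof of Theorem 3.4

*Part (i).* Relabel so that the true permutation is the identity. An error or a tie means that some other permutation has no larger weight. At least one of its nontrivial cycles then has no larger weight than the true matching on the same users.

Number the $\ell$ users along that cycle, and take $a_j=\sqrt{p_j}$, $u_j=\sqrt{\Gamma_{x_j}}$ and $v_j=\sqrt{\Gamma_{y_j}}$. Then $\Delta(u,v)\le0$. There are at most $K^\ell/\ell$ cycles of length $\ell$, so Lemmas 3.5 and 3.1(i) give

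$$P_e\le\sum_{\ell=2}^K\frac{K^\ell}{\ell}\,C_n^{2\ell}\,e^{-n\delta\max(1,\ell/4)}.$$

Let $q=KC_n^2e^{-n\delta/4}$. The terms with $\ell=2,3$ are at most $q^4/\ell$, and the remaining terms equal $q^\ell/\ell$. If $q\le1/2$, the sum is at most $2q^4$. If $q>1/2$, then $16q^4>1$. In both cases $P_e\le16q^4$, which is (3).

*Part (ii).* Suppose that $w(p_1,p_2)=\delta$. Compare the identity with the transposition of users 1 and 2. All histograms other than $\Gamma_{y_1},\Gamma_{y_2}$ have the same law under both hypotheses and are independent of these two.

Let $\sqrt{\nu_*}$ be the unit vector proportional to $\sqrt{p_1}+\sqrt{p_2}$. Then $\nu_*$ is strictly positive, and $J_{p_1}(\nu_*)=J_{p_2}(\nu_*)=\delta/2$. Both functions are Lipschitz near $\nu_*$.

Consider the set of pairs $(\Gamma_{y_1},\Gamma_{y_2})$ with both entries within distance $1/n$ of $\nu_*$. Its volume is of order $n^{-2(d-1)}$. By Lemma 3.1(ii), the density on this set is at least a constant times $e^{-n\delta}$ under each of the two hypotheses. For any rule, the sum of the two error probabilities is at least the integral of the smaller density. This proves the claim. ∎

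### E. Proof of Theorem 4.1

Let $c,g,g'$ be orthonormal vectors with $c$ strictly positive. Take $(s,t)\ne(0,0)$ with $|sg_z|+|tg'_z|<c_z$ for all $z$, and define

$$u_\pm=\frac{c\pm sg}{\sqrt{1+s^2}},\qquad v_\pm=\frac{c\pm tg'}{\sqrt{1+t^2}},\qquad a_\pm=\frac{c\pm(sg+tg')}{\sqrt{1+s^2+t^2}}.$$

These are strictly positive unit vectors, and

$$\sum_\pm\big[\sigma(u_\pm,a_\pm)+\sigma(v_\pm,a_\pm)\big]=\frac{2(s^2+t^2)}{1+s^2+t^2}=1-\langle a_+,a_-\rangle. \tag{14}$$

With squares taken coordinatewise, let

$$\Delta_f=w_f(u_+^2,v_-^2)+w_f(u_-^2,v_+^2)-w_f(u_+^2,v_+^2)-w_f(u_-^2,v_-^2).$$

Suppose that $\Delta_f\ne0$ for some such configuration. Replacing $t$ by $-t$ changes its sign, so we may assume $\Delta_f<0$. Take the refresh sources with profiles $a_\pm^2$. Their separation $\delta$ equals (14).

Move the four vectors slightly toward their respective $a_\pm$. The left side of (14) falls below $\delta$, while $\Delta_f$ remains negative. The matching is then wrong on a neighborhood of the resulting histograms, and Lemma 3.1(ii) gives the conclusion of the theorem.

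It remains to show that, if $\Delta_f=0$ for all these configurations, then $f$ has the excluded form. Put

$$\phi(r)=f(r^2),\qquad k(r)=2\phi(r)-r\phi'(r),$$

so that $\partial_u[u^2\phi(v/u)]=u\,k(v/u)$. Fix $t\in(0,1)$, and write $b=(1+t^2)^{-1/2}$ and $r_z=g'_z/c_z$. Differentiating $\Delta_f=0$ at $s=0$ gives

$$\sum_zg_zc_z\,G(r_z)=0,\qquad G(r)=k(b+btr)-k(b-btr).$$

This holds for every $g$ orthogonal to $c$ and $g'$. Hence $G(r_z)$ is an affine function of $r_z$ as $z$ ranges over $\mathsf Z$.

Choose any $r',r''\in(1,1/t)$. Give one location the values $r_z=r'$ and $c_z^2=1/(r'(r'+r''))$. Give a second location the values $r_z=-r''$ and $c_z^2=1/(r''(r'+r''))$. Spread the remaining mass $1-1/(r'r'')>0$ over the other locations, with $r_z=0$. The resulting $c$ and $g'$ are orthonormal and satisfy $|tg'_z|<c_z$.

Since $G$ is odd, we conclude that $G(r')/r'=G(r'')/r''$. Thus $G$ is linear on $(1,1/t)$. Differentiating twice,

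$$k''(b+h)=k''(b-h)\qquad\text{whenever }\sqrt{1-b^2}<h<b<1 .$$

In the coordinates $x=b-h$ and $y=b+h$, this region is

$$\{0<x<y,\ \ x+y<2,\ \ x^2+y^2>2\}.$$

It is open, and its projections on the two axes are $(0,1)$ and $(1,2)$. So $k''$ is locally constant on both intervals, and by continuity it is constant on $(0,2)$.

Solving $2\phi-r\phi'=k$ shows that, on $(0,2)$, the function $\phi$ is a linear combination of $1,r,r^2$ and $r^2\log r$. Interchanging the roles of $u_\pm$ and $v_\pm$ gives the same conclusion for $r^2\phi(1/r)$. Hence, on $(1/2,\infty)$, the function $\phi$ is a linear combination of $1,r,r^2$ and $\log r$.

These five functions are linearly independent on $(1/2,2)$, so both logarithmic terms vanish. Therefore $\phi$ is a single quadratic polynomial on $(0,\infty)$, and $f(x)=A+B\sqrt x+Cx$. ∎

## References

[1] J. Unnikrishnan and F. M. Naini, "De-anonymizing private data by matching statistics," in *Proc. 51st Allerton Conference on Communication, Control, and Computing*, 2013.

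[2] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Transactions on Information Theory*, vol. 35, no. 2, pp. 401–408, 1989.

[3] J. Unnikrishnan, "Asymptotically optimal matching of multiple sequences to source distributions and training sequences," *IEEE Transactions on Information Theory*, vol. 61, no. 1, 2015.

[4] F. M. Naini, J. Unnikrishnan, P. Thiran, and M. Vetterli, "Where you are is who you are: User identification by matching statistics," *IEEE Transactions on Information Forensics and Security*, vol. 11, no. 2, 2016.

[5] L. Zhou, Q. Wang, J. Wang, L. Bai, and A. O. Hero, "Large and small deviations for statistical sequence matching," arXiv:2407.02816, 2024.

[6] L. Zhou, Q. Wang, Y. Wei, and J. Wang, "Large deviations for sequential tests of statistical sequence matching," arXiv:2506.03976, 2025.

[7] L. Zhou, "Exponentially consistent low complexity tests for statistical sequence matching," arXiv:2608.10455, 2026.

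[8] N. Takbiri, D. L. Goeckel, A. Houmansadr, and H. Pishro-Nik, "Asymptotic limits of privacy in Bayesian time series matching," arXiv:1902.06404, 2019.

[9] O. Collier and A. S. Dalalyan, "Minimax rates in permutation estimation for feature matching," *Journal of Machine Learning Research*, vol. 17, 2016.

[10] D. Kunisky and J. Niles-Weed, "Strong recovery of geometric planted matchings," in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2022.

[11] Y. Li, S. Nitinawarat, and V. V. Veeravalli, "Universal outlier hypothesis testing," *IEEE Transactions on Information Theory*, vol. 60, no. 7, 2014.

[12] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Communications on Pure and Applied Mathematics*, vol. 28, 1975.

[13] L. Wu, "A deviation inequality for non-reversible Markov processes," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 36, 2000.

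[14] C. A. León and F. Perron, "Optimal Hoeffding bounds for discrete reversible Markov chains," *Annals of Applied Probability*, vol. 14, 2004.

[15] J. Fan, B. Jiang, and Q. Sun, "Hoeffding's inequality for general Markov chains and its applications to statistical learning," *Journal of Machine Learning Research*, vol. 22, 2021.

[16] D. Brydges, R. van der Hofstad, and W. König, "Joint density for the local times of continuous-time Markov chains," *Annals of Probability*, vol. 35, 2007.

[17] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Annals of Mathematical Statistics*, vol. 23, 1952.
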